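# Sequential Sampling for the n Best Hypotheses That Stops No Later Than Its Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate $n$-best hypotheses problem asks for $n$ hypotheses whose utility no other hypothesis exceeds by more than $\varepsilon$. Scheffer and Wrobel (2002) solved it with error probability $\delta$ by sequential sampling, for utilities that have a confidence bound. We prove that a likelihood-based algorithm gives the same guarantee and is also optimal in a strong sense. On every database, with high probability, it stops no later than *any* algorithm that reads the same examples and has a suitably smaller error probability $\delta'$, even one designed for that database. The utility may be an arbitrary function of $d$ averages, several answers may be correct, and no limit is taken. Against competitors that use up to $m$ examples, it suffices that $\ln(\delta/\delta')$ be of order $d\ln(d+\ln\frac1\delta)+\ln|H|+\ln\ln m$, where $H$ is the hypothesis space. We prove that this order is necessary when $\ln\frac1\delta\ge Cd^2$. We also derive explicit sample bounds for the utilities of subgroup discovery.

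**Keywords:** Sequential sampling, instance optimality, empirical likelihood, subgroup discovery.

## 1. Introduction

When a database is too large to be searched for patterns, one can search a random sample instead. The user then needs a guarantee on the patterns found, and wants to pay for it with as few database queries as possible. Sequential methods (Wald, 1947; Maron and Moore, 1994) save queries by letting the data decide when to stop.

Scheffer and Wrobel (2002) extended such methods to the search for the $n$ best hypotheses under utilities that are not averages over the examples. Their main theorem says that the GSS algorithm returns an approximately optimal set with confidence $1-\delta$ whenever the utility has a confidence bound. It does not say that the sample is nearly as small as possible, and Section 4.2 shows that it need not be.

Later work offers two kinds of guarantee. There are sharper finite-sample bounds for particular utilities (Mnih et al., 2008; Riondato and Vandin, 2020; Saad et al., 2023). There are also likelihood ratio rules that are optimal in the limit $\delta\to0$ with the instance held fixed (Degenne and Koolen, 2019; Garivier and Kaufmann, 2021). For a general utility, neither tells us whether another algorithm could have stopped much earlier on the database at hand. The question is delicate because several answers are usually correct, and a competitor may choose among them at random or exploit a single rare example.

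In this paper, we answer the question by comparing stopping times directly, on the same sequence of examples. Section 2 defines the problem and the comparison. Section 3 presents the algorithm and the main theorem. Section 4 treats specific utilities and proves that the handicap which we impose on competitors is necessary. Section 5 discusses earlier work and the limits of our results.

## 2. Comparing Algorithms for n-Best Hypotheses Problems

Let $X$ be a finite set of possible transactions. None of our bounds depends on its size. We identify a database with a distribution $P$ on $X$. Queries return independent examples $x_1,x_2,\dots$ from $P$, and $\hat P_t$ is the empirical distribution of the first $t$ of them. Throughout, $K=|H|$, $1\le n<K$, $\varepsilon\ge0$, $0<\delta\le\frac1{10}$ and $L=\ln\frac1\delta$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1 (Utility of order $d$)** *A utility $f$ has order $d\ge1$ if, for each $h\in H$, there are maps $\phi_h:X\to\mathbb R^d$ and $F_h:\mathbb R^d\to\mathbb R$ with $f(h,P)=F_h(E_P\phi_h)$.*

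The maps $F_h$ need not be bounded or continuous. Every utility has order at most $|X|$, and the usual subgroup utilities for a binary target have order at most three.

**Definition 2 (Approximate $n$-best hypotheses problem)** *A set $G\subseteq H$ of size $n$ is a solution for $P$ if $f(h',P)\le f(h,P)+\varepsilon$ for all $h\in G$ and $h'\notin G$. An algorithm is $\delta$-correct if, for every distribution $P$ on $X$, it returns a set that is not a solution with probability at most $\delta$.*

Algorithms read at least one example. They may be randomized and need not terminate. For continuous $F_h$, correctness on all finite multisets of transactions already implies correctness on all distributions, by approximation.

**Definition 3 (Overtaking)** *Let an algorithm with stopping time $\tau$ and a competitor with stopping time $\sigma$ read the same examples. The competitor overtakes the algorithm by time $m$ if $\sigma\le m$ and $\sigma<\tau$.*

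A competitor may have the true $P$ built in. It only has to remain correct on the other distributions.

We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\mathrm{Hel}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Recall that $\mathrm{Hel}\le\mathrm{TV}\le\sqrt{2\,\mathrm{Hel}}$ and $\mathrm{KL}\ge2\,\mathrm{Hel}$. Moreover, $\sqrt{\mathrm{Hel}}$ is a metric, and $1-\mathrm{Hel}$ is multiplicative over independent examples.

## 3. The LSS Sampling Algorithm

The algorithm in Table 1 stops as soon as one set is a solution for every distribution that explains the sample reasonably well. This is the parallel likelihood ratio test of Garivier and Kaufmann (2021), applied to the empirical likelihood of Owen (1990). Our contribution is the comparison theorem for this rule.

Let $D=2d+1$ and $j(t)=\lfloor\log_2t\rfloor+1$. Let $B_j$ be the least integer $B>10D$ with

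$$B^{3D}e^{-B}\le\frac{\delta}{K^2j^2}.\tag{1}$$

Then $B_j$ is nondecreasing in $j$, and $B_j=O(d\ln 2d+\ln(Kj/\delta))$.

**Table 1: Likelihood-based sequential sampling (LSS)**

---

**Input:** $n$, $\varepsilon$, $\delta$. **For** $t=1,2,\dots$:

1. Query $x_t$. **Let** $\mathcal Q_t=\{Q: t\,\mathrm{KL}(\hat P_t\|Q)\le B_{j(t)}\}$.
2. Draw an arc $h\to h'$ whenever some $Q\in\mathcal Q_t$ has $f(h',Q)>f(h,Q)+\varepsilon$. Arcs from earlier steps are discarded.
3. **If** there is a set of $n$ hypotheses that no arc leaves, **Then Output** such a set and stop.

---

From now on, $\tau$ is the stopping time of LSS. For $m\ge3$ and $J=j(m)$, put $\Gamma(m)=8K^4J^3B_J^{25D}$. The bound on $B_J$ and the inequality $d\ln(1+x/d)\le x$ give

$$\ln\Gamma(m)=O\big(d\ln(d+L)+\ln K+\ln\ln m\big).\tag{2}$$

**Theorem 4** *For every utility of order $d$, LSS is $\delta$-correct. Moreover, for every database $P$, every $\delta'$-correct competitor and every $m\ge3$,*

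$$\Pr\nolimits_P[\text{the competitor overtakes LSS by time }m]\le\Gamma(m)\frac{\delta'}{\delta}+\delta.\tag{3}$$

Appendix A contains the proof. The comparison loses no factor and no additive term in the sample size, and $\Gamma$ does not depend on $P$, $X$, $\varepsilon$, $\phi_h$ or $F_h$.

In particular, LSS inherits the sample bounds of all other algorithms. If any algorithm with error probability $\delta'=\delta^2/\Gamma(m)$ stops on $P$ within $m$ queries with probability $1-\delta$, then LSS does so with probability $1-3\delta$. For fixed $d$, we have $\ln\frac1{\delta'}=O(\ln\frac K\delta+\ln\ln m)$. This is no larger than the order of the logarithmic term in the sequential tests of GSS.

We can also bound $\tau$ explicitly. For $0<\rho\le1$, let $M(\rho)$ be the least $t$ with $t\ge20B_{j(t)}/\rho$, so that

$$M(\rho)=O\!\left(\frac{d\ln2d+\ln(K/\delta)+\ln\ln(3/\rho)}{\rho}\right).\tag{4}$$

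**Theorem 5 (Termination)**

1. *If one set is a solution for all $Q$ with $\mathrm{Hel}(P,Q)<\rho$, then $\Pr_P[\tau\le M(\rho)]\ge1-\delta$.*
2. *If $\mathrm{Hel}(Q,Q')\le\omega$ implies $|f(h,Q)-f(h,Q')|\le\varepsilon/2$ for all $h$, then $\tau\le M(\omega)$ with certainty. Such an $\omega>0$ exists whenever $\varepsilon>0$ and $f$ has a confidence bound that is valid for all distributions and vanishes as the sample grows.*

In two common situations, this yields a comparison at equal confidence.

**Corollary 6** *Let $\delta\le\frac1{35}$, and let a competitor stop on $P$ within $T$ queries with probability at least $1-\delta$. Then $\Pr_P[\tau\le M(\rho)]\ge1-\delta$ in each of these cases.*

1. *The competitor is $\delta$-correct, $P$ has only one solution, and $\rho=\min\{\frac12,\frac L{8T}\}$.*
2. *The competitor is $\delta$-correct for a tolerance $\varepsilon'<\varepsilon$, each $f(h,\cdot)$ is $\Lambda$-Lipschitz in total variation, $\delta\le(2K^2)^{-4}$, and $\rho=\min\{1,\frac L{40T},\frac{\varepsilon-\varepsilon'}{4\Lambda}\}$.*

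The first bound is $O(T+L)$ once $L$ dominates the numerator of Equation 4. Theorem 5 and Corollary 6 are proved in Appendix B.

## 4. Instantiations

LSS needs no confidence interval specific to the utility. To obtain a worst-case bound, we only have to find the number $\omega$ of Theorem 5.

### 4.1 Instance-Averaging Functions

If $f(h,P)$ is the average of a function with values in $[0,\Lambda]$, then $d=1$ and $f$ is $\Lambda$-Lipschitz in total variation. For $0<\varepsilon\le\Lambda$, we can take $\omega=\varepsilon^2/(8\Lambda^2)$.

### 4.2 Functions that Weight Unusualness by a Power of Generality

Let $g$ be the fraction of transactions in a subgroup, $p$ the frequency of the target within it, and $p_0$ the default frequency. The latter may be a given constant or the frequency in the database. The following utilities (Klösgen, 1996) have order three. We set them to zero when $g=0$.

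**Theorem 7** *Let $f=g^a(p-p_0)$ or $f=g^a|p-p_0|$, with $a>0$ and $0<\varepsilon\le1$. Then LSS terminates with certainty within $M(c_a\varepsilon^{\max\{2,1/a\}})$ queries, where $c_a>0$ depends only on $a$.*

**Proof.** It suffices to treat the signed function. Let $s=\sqrt{2\,\mathrm{Hel}(Q,Q')}$. Between $Q$ and $Q'$, both $p_0$ and the point $(\sqrt{gp},\sqrt{g(1-p)})$ move by at most $s$. In the polar coordinates of this point, $f=r^{2a}(\cos^2\vartheta-p_0)$. For fixed $p_0$, its gradient has norm at most $(2a+1)r^{2a-1}$. For $a\ge\frac12$, the utility therefore changes by at most $(2a+2)s$.

For $a<\frac12$, let $\gamma=(\varepsilon/4)^{1/(2a)}$ and suppose $s\le\gamma/4$. If both points have $r\le\gamma$, the change is at most $2\gamma^{2a}=\varepsilon/2$. Otherwise $r\ge\gamma/2$ on the segment between them. The gradient there is at most $\varepsilon/\gamma$, so the change is at most $\varepsilon/4+s\le\varepsilon/2$. Now apply Theorem 5. ∎

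For the binomial test, $a=\frac12$, this gives the rate $\varepsilon^{-2}$. Theorem 11 of Scheffer and Wrobel states that rate, but the fourth root in their Equation 80 equals $\sqrt\varepsilon/2$, so their argument supports only $\varepsilon^{-4}$.

The saving on a particular database can be large. Take $f=g|p-p_0|$ with $p_0$ given. Suppose that the hypotheses of rank $n$ and $n+1$ cover the same transactions of the database, with $0<g,p<1$. Suppose also that every hypothesis which covers a different set differs from them in utility by at least $\Delta$.

A distribution $Q$ with $\mathrm{Hel}(P,Q)<\rho$ has mass at most $2\rho$ outside the support of $P$. Under $Q$, the tied utilities thus differ by at most $2\rho$, and every utility moves by at most $\sqrt{2\rho}$. Theorem 5 applies with $\rho=\min\{\varepsilon/2,\Delta^2/8\}$. Up to the logarithmic factor, LSS needs $\varepsilon^{-1}+\Delta^{-2}$ queries. GSS cannot split the tie until its intervals shrink to $\varepsilon/2$, which takes order $\varepsilon^{-2}$ queries.

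### 4.3 Impurity Functions

The function $f=\frac g{1-g}(p-p_0)^2$, set to zero for $g\in\{0,1\}$, also has order three. If $p_0$ is a fixed constant, then $f$ is unbounded as $g\to1$, which is the basis of the negative result of Scheffer and Wrobel. Theorem 4 applies nevertheless.

If $p_0$ is the frequency in the database, then $f=gp^2+(1-g)\bar p^2-p_0^2$, where $\bar p$ is the frequency outside the subgroup. The partial derivatives of $u^2/(u+v)$ lie in $[-1,1]$, so $f$ is 4-Lipschitz in total variation and termination is certain for $\varepsilon>0$. That this Gini criterion can be estimated is known (Rutkowski et al., 2013).

### 4.4 Negative Results

By Theorem 4, a competitor with $\delta'\le\delta/(8\Gamma(m))$ overtakes LSS with probability at most $\frac14$. We now show that every algorithm needs such a handicap.

**Theorem 8** *Let $K,n,d$ be given, let $L'=\ln\frac1{\delta'}\ge640d$, and let $m\ge2000L'$. There are an $\varepsilon>0$ and a Lipschitz utility of order $d$ with the following property. If some $\delta$-correct algorithm is overtaken by time $m$ with probability at most $\frac14$, for every database and every $\delta'$-correct competitor, then*

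$$\frac\delta{\delta'}\ge cK\,\frac{\ln m}{\ln L'}\left(\frac{cL'}{d}\right)^{d/2}.\tag{5}$$

For $\delta'\le\delta$ and $L\ge Cd^2$, Equation 5 gives $\ln(\delta/\delta')\ge c(d\ln L+\ln K+\ln\ln m)$, which matches Equation 2.

**Proof.** Negating the utility and complementing the answer exchanges $n$ and $K-n$. We may therefore assume $k=K-n\ge K/2$.

*The problem.* Let $\varepsilon=1/(4m)$ and $X=(\{1,\dots,d\}\times\{-1,1\})^k$. Write $(i,y)$ for the $r$-th component of a transaction, and $\mu_r\in\mathbb R^d$ for the mean of $ye_i$. For $1\le r\le k$, hypothesis $h_r$ has utility $\min\{\|\mu_r\|_1,4\varepsilon\}$. One further hypothesis has utility $2\varepsilon$, and the remaining $n-1$ have utility $6\varepsilon$. Let $G_r$ consist of these $n-1$ and $h_r$. It is a solution whenever $\|\mu_r\|_1\ge3\varepsilon$. It is not a solution for the uniform distribution $Q$.

Put $a=\ln(4/\delta')$, $q=\lceil\sqrt{a/d}\,\rceil$ and $N=\lfloor\ln m/\ln(1000a)\rfloor\ge1$. Fix $r$ and one of the scales $s=\frac14(1000a)^{-j/2}$, $0\le j<N$. Define

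$$t_-=\frac1{200s^2},\qquad t_0=\Big\lceil\frac a{8s^2}\Big\rceil,\qquad t_+=\Big\lceil\frac{4a}{s^2}\Big\rceil\le m.$$

The intervals $(t_-,t_+]$ of different scales are disjoint. Let $\Theta=\{s(1+l/q):l=0,\dots,q-1\}^d$. For $\theta\in\Theta$, let $P_\theta$ have density $1+\theta_iy$ with respect to $Q$, and let $Z_\theta(t)$ be the product of these densities over the first $t$ examples. Since $s\ge4\varepsilon$, the only solution for $P_\theta$ is $G_r$.

*The competitor.* It returns $G_r$ at the first $t\le t_+$ with $Z_\theta(t)\ge e^a$. If there is none, it runs LSS with error probability $\delta'/2$ on fresh examples. When $G_r$ is not a solution, each factor of $Z_\theta$ has mean at most $1+\frac32\varepsilon$. By Ville's inequality, the threshold is then crossed with probability at most $e^{3/8-a}\le\delta'/2$. Hence the competitor is $\delta'$-correct.

Under $P_\theta$, the increments of $\ln Z_\theta$ have mean at least $s^2/2$ and variance at most $16s^2$. By Chebyshev's inequality, the threshold is crossed by time $t_+$ except with probability $64/a\le0.1$.

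*The total likelihood ratio.* Let $S(t)=\sum_{\theta'\in\Theta}Z_{\theta'}(t)$. Under $P_\theta$, this is a submartingale with

$$E\,S(t_0)\le q^de^{4s^2t_0}\le2^de^{a/2}e^{a/2+1/4}.$$

By Doob's inequality, $S(t)\le26\cdot2^de^a$ for all $t\le t_0$, except with probability $0.05$.

Next, $\sum_{\theta'}\sqrt{Z_{\theta'}/Z_\theta}$ is a supermartingale under $P_\theta$. Since $\mathrm{Hel}(P_\theta,P_{\theta'})\ge\|\theta-\theta'\|_2^2/(8d)$, its mean at time $t_0$ is at most $(\sum_{l\in\mathbb Z}e^{-l^2/256})^d\le30^d$. So $S(t)\le400\cdot900^dZ_\theta(t)$ for all $t\ge t_0$, except with probability $0.05$. Up to and including the crossing time, $Z_\theta\le\frac32e^a$. Except with probability $0.1$, we thus have $S(t)\le S^*:=600\cdot900^de^a$ up to that time.

*The error under $Q$.* Let $\mathcal E$ be the event that the given algorithm returns $G_r$ at a time $t\in(t_-,t_+]$ with $S(t)\le S^*$. Since $\mathrm{KL}(P_\theta\|Q)\le4s^2$, Pinsker's inequality shows that under $P_\theta$ it returns $G_r$ by time $t_-$ with probability at most $\delta+0.1\le0.2$. It errs with probability at most $0.1$ and is overtaken with probability at most $0.25$. Together with the two exceptions above, this leaves $\Pr_{P_\theta}[\mathcal E]\ge\frac14$. Therefore

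$$\frac{q^d}4\le\sum_{\theta\in\Theta}\Pr\nolimits_{P_\theta}[\mathcal E]\le S^*\Pr\nolimits_Q[\mathcal E].$$

The $kN$ events $\mathcal E$ for different $r$ and $s$ are disjoint, and each is an error under $Q$. Hence $\delta\ge kNq^d/(4S^*)$, which gives Equation 5. ∎

Nor can the handicap in general be exchanged for a constant factor in the sample size, even for classification accuracy.

**Theorem 9** *Let $K$ be a multiple of four, $n=1$, $\varepsilon=1/K$ and $\delta'\le\frac1{10}$. There is an instance-averaging utility with the following property. Every $\delta$-correct algorithm has a database on which it needs more than $K/4$ queries with probability at least $1-3\delta$, while a $\delta'$-correct competitor always stops after $\lceil2/\delta'\rceil$ queries.*

**Proof.** Let $X=H$ and $f(h,P)=1-P(h)$. For a set $S$ of size $K/2$, let $P_S$ be uniform outside $S$. Its solutions are the elements of $S$.

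The competitor draws $t=\lceil2/\delta'\rceil$ examples. If none lies in $S$, it returns a random element of $S$. Otherwise it runs LSS afresh with error probability $\delta'/2$. If a fraction $b$ of $S$ is wrong for $Q$, then $Q(S)\ge b/2$. The first stage thus errs with probability at most $be^{-bt/2}\le\delta'/2$.

Now draw $S$ uniformly. Given at most $K/4$ examples, each hypothesis lies outside $S$ with probability at least $\frac13$. On average over $S$, a $\delta$-correct algorithm therefore stops that early with probability at most $3\delta$. ∎

## 5. Discussion and Related Results

For averages, racing algorithms have been improved by pairing hypotheses (Moore and Lee, 1994) and by adapting to variances and covariances (Mnih et al., 2008; Saad et al., 2023). In pattern mining, Pietracaprina et al. (2010) treat the most frequent itemsets, and Riondato and Vandin (2020) treat several subgroup utilities. Theorem 4 compares LSS with any such method that solves our problem by sampling, whatever structure the method exploits. Instance-wise optimality was recently settled for the best arm of a Gaussian bandit (Aronow et al., 2026; Yao et al., 2026). That problem differs from ours in that each query evaluates only one hypothesis.

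Likelihood ratio stopping with several correct answers is studied by Degenne and Koolen (2019), Garivier and Kaufmann (2021), and Wang and You (2026). Agrawal et al. (2021) treat nonparametric risk measures, and Degenne and Serré (2026) determine optimal rates in general models. These works concern optimality as $\delta\to0$ for a fixed instance. Equation 3 holds at each $\delta$ and for all instances with the same constants.

The closest predecessor of our comparison is the theorem of Hoeffding (1965) that the multinomial likelihood ratio test is asymptotically as powerful as any other test. Its proof counts empirical distributions, which costs a factor polynomial in $m$ whose degree grows with $|X|$. Kitamura (2001) and Kitamura et al. (2012) obtain analogues for moment restrictions, at the level of error exponents and under regularity conditions. The main new step here is Lemma 12. It works at finite stopping times and for arbitrary sets of means, and its cost depends on neither $|X|$ nor the sample size. The ratio covers of Compton et al. (2026) remove logarithmic factors in the related setting of mixture estimation. The use of disjoint time scales in Theorem 8 follows Farrell (1964).

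Our results count queries, not computation, and we report no experiments. Steps 2 and 3 of LSS can be expensive. Testing only the $n$ empirically best hypotheses in Step 3 preserves correctness and the worst-case bounds, but our proof of Equation 3 uses the full test. The constants are crude, and we have matched Equation 2 from below only for $L\ge Cd^2$. The worst-case bound of GSS can be smaller than ours, notably for large $d$. Running both algorithms on the same examples with error probability $\delta/2$ each retains both bounds.

## Appendix A. Proof of Theorem 4

Fix a map $\phi:X\to\mathbb R^D$ whose first coordinate is one. In the application, $\phi=(1,\phi_h,\phi_{h'})$. Table 2 lists our symbols. Throughout, $T\ge1$ and $B>10D$ are integers, so $B\ge31$.

**Table 2: Notation for Appendix A**

| Symbol | Meaning |
|---|---|
| $\mathcal M$ | the set of all means $E_Q\phi$ |
| $\mathcal C$ | the convex cone generated by $\phi(X)$ |
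| $I_t(\mu)$ | $\min\{t\,\mathrm{KL}(\hat P_t\Vert Q):E_Q\phi=\mu\}$, for $\mu\in\mathcal M$ |
| $w$ is feasible for $\mu$ | $w_1,\dots,w_t>0$ and $\mu-\frac1t\sum_iw_i\phi(x_i)\in\mathcal C$ |

The first coordinate shows that feasible weights satisfy $\sum_iw_i\le t$. We begin with standard facts on empirical likelihood and information projections (Owen, 1990; Csiszár and Tusnády, 1984).

**Lemma 10** *Let $\mu\in\mathcal M$.*

1. *$I_t(\mu)$ is the minimum of $-\sum_i\ln w_i$ over feasible $w$.*
2. *If $I_t(\mu)<\infty$, then $I_t(\mu)=\sum_i\ln\langle\lambda,\phi(x_i)\rangle$ for some $\lambda$ with $\langle\lambda,\phi\rangle\ge0$ on $X$ and $\langle\lambda,\mu\rangle=1$.*
3. *For every distribution $R$ there is a $Q$ with mean $\mu$ such that $\prod_iR(x_i)\le e^{I_t(\mu)}\prod_iQ(x_i)$ for all $t\ge1$ and all sequences with $I_t(\mu)<\infty$.*

**Proof.** Given $Q$ with finite divergence, the weights $w_i=Q(x_i)/\hat P_t(x_i)$ are feasible. Conversely, given feasible $w$, put mass $w_i/t$ at each $x_i$ and add a nonnegative measure to reach mean $\mu$. The resulting $Q$ has $t\,\mathrm{KL}(\hat P_t\|Q)\le-\sum_i\ln w_i$ by concavity of the logarithm. This proves part 1.

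Suppose $Q$ minimizes $\mathrm{KL}(R'\|Q)$ subject to mean $\mu$, and the minimum is finite. The constraints are polyhedral, so the Karush-Kuhn-Tucker conditions give a $\lambda$ with

$$\langle\lambda,\phi(x)\rangle\ge0\quad\text{and}\quad R'(x)=\langle\lambda,\phi(x)\rangle\,Q(x)\qquad\text{for all }x.\tag{6}$$

Summing over $x$ gives $\langle\lambda,\mu\rangle=1$. The choice $R'=\hat P_t$ proves part 2.

For part 3, let $X_\mu$ be the largest support of a distribution with mean $\mu$. Sequences with $I_t(\mu)<\infty$ lie in $X_\mu$, so we may assume $R(X_\mu)>0$. Apply Equation 6 to $R'=R(\cdot\mid X_\mu)$, which is at least $R$ on $X_\mu$. Feasible weights satisfy $\frac1t\sum_iw_i\langle\lambda,\phi(x_i)\rangle\le1$. By the inequality of arithmetic and geometric means, $\prod_i\langle\lambda,\phi(x_i)\rangle\le\prod_iw_i^{-1}$. Now use part 1. ∎

The next lemma only serves to calibrate the threshold. Sharper statements are known for a single mean (Ming et al., 2026; Ram and Ramdas, 2026). Our proof localizes the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999).

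**Lemma 11** $\Pr_P[I_t(E_P\phi)>B\text{ for some }t\in[T,2T)]\le B^{3D}e^{-B}$.

**Proof.** Let $\mathcal U$ be the set of nonnegative functions $u=\langle\lambda,\phi\rangle$ on the support of $P$ with $E_Pu=1$. It is compact and convex, contains the constant 1, and has dimension $k<D$. Put $\ell_t(u)=\sum_{i\le t}\ln u(x_i)$. By Lemma 10, it suffices to bound the probability that $\ell_t(\hat u)>B$ for some $\hat u\in\mathcal U$ and some $t\in[T,2T)$. We may assume $k\ge1$.

The function $\chi(u)=T(1-E_P\sqrt u)$ is convex, nonnegative and zero at 1. Normalize Lebesgue measure on $\mathcal U$ so that $\mathcal U_1=\{\chi\le1\}$ has volume one. By convexity, $\{\chi\le r\}$ has volume at most $\max\{1,r^k\}$. With $\eta=1/B$, define

$$W_t=\int_{\mathcal U}e^{(1-\eta)\ell_t(u)}du,\qquad Y_t=\int_{\mathcal U_1}\ell_t\Big(\frac{1+u}2\Big)du.$$

The process $W_t$ is a nonnegative supermartingale. Hölder's inequality gives $E_Pu^{1-\eta}\le(E_P\sqrt u)^{2\eta}$, and hence

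$$E\,W_T\le\int_{\mathcal U}e^{-2\eta\chi(u)}du\le1+k!\,(B/2)^k.\tag{7}$$

For $u\in\mathcal U_1$, we have

$$1\le E_P\frac2{1+u}=1+E_P\frac{(u-1)^2}{2(1+u)}\le1+E_P(\sqrt u-1)^2\le1+\frac2T.$$

By Jensen's inequality, $e^{-Y_t}$ is at most the submartingale $\int_{\mathcal U_1}e^{-\ell_t((1+u)/2)}du$, whose mean at time $2T$ is at most $e^4$. Thus $Y_t\ge-B$ for all $t\le2T$, except with probability $e^{4-B}$.

Suppose $\ell_t(\hat u)>B$ and $Y_t\ge-B$. Restrict the integral $W_t$ to the functions $(1-\eta)\hat u+\eta(1+u)/2$ with $u\in\mathcal U_1$. Concavity of $\ell_t$ and Jensen's inequality give

$$W_t\ge(2B)^{-k}e^{(1-\eta)(B-2)}\ge(2B)^{-k}e^{B-3}.$$

By Ville's inequality and Equation 7, the total probability is at most $(e^4+2e^3B^{3k})e^{-B}\le B^{3D}e^{-B}$. ∎

Part 3 of Lemma 10 will show that a competitor rarely excludes any *fixed* mean that is still plausible. We need this for all means at once, and the plausible ones depend on which rare transactions have appeared. We will describe each plausible mean by a grid cell and at most $D$ rare examples, as in sample compression (Littlestone and Warmuth, 1986). We then absorb these examples into the sampling distribution.

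**Lemma 12** *Let $A\subseteq\mathcal M$ be arbitrary. Let $\sigma$ be a possibly randomized stopping time, and let $\mathcal E\subseteq\{T\le\sigma<2T\}$ be an event determined at time $\sigma$. Suppose that*

$$\Pr\nolimits_R[\mathcal E,\ I_\sigma(\mu)\le B+1]\le\pi$$

*for every $\mu\in A$ and every $R$ with $\mathrm{TV}(R,P)\le D/(2T)$. Then*

$$\Pr\nolimits_P[\mathcal E,\ I_\sigma(\mu)\le B\text{ for some }\mu\in A]\le B^{22D}\pi+e^{-B}.\tag{8}$$

**Proof.**

*Step 1: A norm that identifies the rare transactions.* For a list $\mathbf v=(v_1,\dots,v_b)$ of vectors, let $\|v\|_{\mathbf v}=\min\{\|a\|_2:v=\sum_ia_iv_i\}$. This is a Euclidean norm on the span of the list, and is infinite elsewhere. For independent, identically distributed vectors $v_0,\dots,v_b$ in $\mathbb R^D$,

$$E\min\{1,\|v_0\|_{\mathbf v}^2\}\le\frac{2D}{b+1}.\tag{9}$$

This follows from the exchangeability argument of Cohen et al. (2015). If $\|v_0\|_{\mathbf v}^2=u$, then the squared norm of $v_0$ with respect to the whole list $v_0,\dots,v_b$ is $u/(1+u)$, read as 1 for $u=\infty$. This is at least $\frac12\min\{1,u\}$. The $b+1$ squared norms with respect to the whole list are the diagonal entries of a projection of rank at most $D$, so each has mean at most $D/(b+1)$.

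Take $12B$ disjoint blocks of length $b=\lfloor T/(12B)\rfloor$ among the first $T$ examples. Draw an independent auxiliary list of $b'=\lfloor(b+1)/(32D)\rfloor$ vectors $\phi(x)$ with $x\sim P$. Empty lists are allowed. Let $\|\cdot\|$ be the norm of the auxiliary list and $V$ its span, and put $\kappa(x)=\min\{1,\|\phi(x)\|^2\}$.

Call a block *good* if the norm defined by its vectors $\phi(x_i)$ is everywhere at most $\|\cdot\|$. By the Cauchy-Schwarz inequality, a block is good if the squared block norms of the auxiliary vectors sum to less than one. By Equation 9 and Markov's inequality, this fails with probability at most $2Db'/(b+1)\le\frac1{16}$. Equation 9 also bounds the mean of $E_P\kappa$ by $2D/(b'+1)\le768BD^2/T$. By Markov's inequality, we can therefore *fix* an auxiliary list for which each block is good with probability at least $\frac34$, and

$$2T\,E_P\kappa\le3072BD^2\le B^4.\tag{10}$$

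Call the transactions in $U=\{x:\|\phi(x)\|>1\}$ *rare*. Equation 10 gives $2T\,P(U)\le B^4$. Let $\psi(x)=\phi(x)$ for $x\notin U$ and $\psi(x)=0$ otherwise, and let $\bar\psi=E_P\psi\in V$.

Call a sequence $x_1,\dots,x_{2T}$ *typical* if at least $6B$ blocks are good and

$$\sum_{i\le2T}\kappa(x_i)\le2B^4,\qquad\max_{t\le2T}\Big\|\sum_{i\le t}(\psi(x_i)-\bar\psi)\Big\|\le B^4.\tag{11}$$

The condition on the blocks fails with probability at most $e^{-3B/2}$, by Hoeffding's inequality. The first part of Equation 11 fails with probability at most $e^{-B^4/3}$, by Chernoff's inequality. For the second part, fix an orthonormal basis of $V$. Each coordinate of the sum has increments bounded by 2 and total variance at most $B^4$. By the maximal form of Bernstein's inequality, it ever exceeds $B^3$ in absolute value with probability at most $2e^{-B^2/3}$. There are at most $D$ coordinates, so altogether the sequence is typical except with probability $e^{-B}$.

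*Step 2: Labels.* A *witness* consists of a typical sequence, a time $t\in[T,2T)$, a mean $\mu\in A$, and weights $w$ feasible for $\mu$ with $-\sum_i\ln w_i\le B$. With $\zeta(w)=w-1-\ln w\ge0$, we have $\sum_i\zeta(w_i)\le B$. The function $\zeta(w)$ is at least each of $-1-\ln w$, $\frac w2-1$ and $\frac{(w-1)^2}{2\max\{1,w\}}$, and it exceeds $\frac16$ for $w<\frac12$. Consequently,

$$e^{-B-1}\le w_i\le2B+2,\qquad\|w-1\|_2\le3B,\qquad\#\{i:w_i<\tfrac12\}<6B.\tag{12}$$

Among the vectors $w_i\phi(x_i)$ with $i\le t$ and $x_i\in U$, choose a basis of their span with maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). Let its indices be $i_1<\dots<i_k$, where $0\le k\le D$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Put $z_r=x_{i_r}$, and let $s_r$ be the power of two with $s_r\le w_{i_r}<2s_r$. By Equation 12, $s_r$ takes at most $2B$ values.

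Let $v=\sum_{i\le t}w_i\phi(x_i)$. Then

$$v=t\bar\psi+\sum_{r\le k}\alpha_rs_r\phi(z_r)+y,\qquad y=\sum_{i\le t}(\psi(x_i)-\bar\psi)+\sum_{i\le t}(w_i-1)\psi(x_i).\tag{13}$$

There are at most $2B^4$ rare examples, so $|\alpha_r|\le4B^4$. Equations 11 and 12 give $\|y\|\le B^4+3B\sqrt{2B^4}\le2B^4$. Using the orthonormal basis of $V$, the vector $\frac Tt(\alpha,y)$ has at most $2D$ coordinates, all in $[-4B^4,4B^4]$.

The *label* of the witness consists of $z=(z_1,\dots,z_k)$, the numbers $s_r$, and the cell that contains $\frac Tt(\alpha,y)$ in a grid of side $B^{-3}$. For a given $z$, there are at most $(2B)^D(8B^7+1)^{2D}\le B^{17D}$ labels.

For each label that occurs, choose a representative witness for which the first coordinate of $v/t$ is within $1/(6T)$ of its supremum over that label. Let $A(z)\subseteq A$ be the set of means of the representatives whose label contains $z$. Then $|A(z)|\le B^{17D}$.

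*Step 3: The representative mean remains plausible.* Take any witness, and mark the data of its representative with primes. We claim that $I_t(\mu')\le B+1$ on the sequence of the witness.

Since the labels agree and $t<2T$, Equation 13 gives

$$t\Big(\frac{v'}{t'}-\frac vt\Big)=\sum_r\gamma_rs_r\phi(z_r)+\tilde y,\qquad|\gamma_r|\le2B^{-3},\quad\|\tilde y\|\le2\sqrt D\,B^{-3}.$$

Since $s_r\le w_{i_r}$, the sum over $r$ is a combination of the vectors $w_i\phi(x_i)$ whose coefficient vector has norm at most $2\sqrt DB^{-3}$. By Equation 12, some good block has all weights at least $\frac12$. Using this block, we can write $\tilde y$ as such a combination with norm at most $4\sqrt DB^{-3}$. Hence

$$t\Big(\frac{v'}{t'}-\frac vt\Big)=\sum_{i\le t}a_iw_i\phi(x_i),\qquad\|a\|_2\le6\sqrt D\,B^{-3}\le B^{-2}.\tag{14}$$

The weights $w_i(1+a_i)$ are positive and satisfy $\frac1t\sum_iw_i(1+a_i)\phi(x_i)=v'/t'$. They are therefore feasible for $\mu'$. The first coordinate of Equation 14 and the choice of the representative give $\sum_ia_iw_i\ge-\frac13$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we obtain

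$$\sum_i\ln(1+a_i)\ge\sum_ia_iw_i-\|a\|_2\|w-1\|_2-\|a\|_2^2\ge-\frac13-\frac3B-B^{-4}\ge-1.$$

The claim follows from part 1 of Lemma 10.

*Step 4: Absorbing the rare examples.* Let $\mathcal F(\mu')=\mathcal E\cap\{I_\sigma(\mu')\le B+1\}$. For an increasing tuple $\mathbf i$ of $k$ indices up to $2T$, let $\Pr_{\mathbf i,z}$ be the law under which $x_{i_r}=z_r$ for all $r$ and the other examples are drawn from $P$. By Step 3, the probability in Equation 8 is at most

$$e^{-B}+\sum_{k=0}^D\ \sum_{z\in U^k}\Big(\prod_rP(z_r)\Big)\sum_{\mu'\in A(z)}\ \sum_{\mathbf i}\Pr\nolimits_{\mathbf i,z}[\mathcal F(\mu')].\tag{15}$$

Let $R_z$ be the mixture that gives weight $2T/(2T+k)$ to $P$ and weight $1/(2T+k)$ to a point mass at each $z_r$. Then $\mathrm{TV}(R_z,P)\le D/(2T)$. Draw $2T$ examples from $R_z$ by first choosing their components. The event that the $r$-th point mass is chosen at position $i_r$ for every $r$, and $P$ everywhere else, has probability

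$$(2T)^{-k}\Big(1+\frac k{2T}\Big)^{-2T}\ge(2eT)^{-k}.$$

These events are disjoint for different $\mathbf i$. Therefore

$$\sum_{\mathbf i}\Pr\nolimits_{\mathbf i,z}[\mathcal F(\mu')]\le(2eT)^k\Pr\nolimits_{R_z}[\mathcal F(\mu')]\le(2eT)^k\pi.$$

The sum over $z$ in Equation 15 contributes $P(U)^k$, and $2T\,P(U)\le B^4$. Equation 15 is thus at most

$$e^{-B}+B^{17D}\pi\sum_{k=0}^D(eB^4)^k\le e^{-B}+B^{22D}\pi.\qquad∎$$

**Proof of Theorem 4.** For an ordered pair $h\ne h'$, take $\phi=(1,\phi_h,\phi_{h'})$. Let $A_{hh'}$ be the set of means of distributions $Q$ with $f(h',Q)>f(h,Q)+\varepsilon$. This inequality depends on $Q$ only through its mean. Hence the arc $h\to h'$ is present at time $t$ exactly when $I_t(\mu)\le B_{j(t)}$ for some $\mu\in A_{hh'}$.

If LSS errs at time $t$, then for some pair the arc is absent although $E_P\phi\in A_{hh'}$. This implies $I_t(E_P\phi)>B_{j(t)}$, an event that does not depend on the order of the pair. By Lemma 11 and Equation 1, the error probability is at most $\frac{K^2}2\sum_j\frac\delta{K^2j^2}\le\delta$.

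Now suppose that the competitor returns $G$ at a time $\sigma\le m$ with $\sigma<\tau$. Since LSS has not stopped, some arc $h\to h'$ leaves $G$ at time $\sigma$. Fix a pair and an index $j\le J$. Let $\mathcal E$ be the event that $j(\sigma)=j$, $h\in G$ and $h'\notin G$.

For $\mu\in A_{hh'}$ and any $R$, take $Q$ from part 3 of Lemma 10. On $\mathcal E$, the competitor's answer is wrong for $Q$. Summing over the sequences on which it stops, we obtain

$$\Pr\nolimits_R[\mathcal E,\ I_\sigma(\mu)\le B_j+1]\le e^{B_j+1}\Pr\nolimits_Q[\mathcal E]\le e^{B_j+1}\delta'.$$

Lemma 12, with $T=2^{j-1}$, now bounds the probability of overtaking by

$$K^2\sum_{j\le J}\big(B_j^{22D}e^{B_j+1}\delta'+e^{-B_j}\big).\tag{16}$$

The integer $B_j-1$ violates Equation 1, either by minimality or because $(10D)^{3D}e^{-10D}>1$. Hence $e^{B_j}\le eB_j^{3D}K^2j^2/\delta$, and the first terms in Equation 16 sum to at most $\Gamma(m)\delta'/\delta$. By Equation 1, the second terms sum to at most $\delta$. ∎

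## Appendix B. Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** (1) Let $G$ be the common solution, $T=M(\rho)$ and $B=B_{j(T)}$. If $\tau>T$, then an arc $h\to h'$ leaves $G$ at time $T$. For each pair $h\in G$, $h'\notin G$, we apply Lemma 12 with $\sigma=T$ and the sure event $\mathcal E$.

Let $\mu\in A_{hh'}$ and $\mathrm{TV}(R,P)\le D/(2T)\le\rho/400$. Take $Q$ from part 3 of Lemma 10. Since $G$ is not a solution for $Q$, we have $\mathrm{Hel}(P,Q)\ge\rho$, and the triangle inequality gives $\mathrm{Hel}(R,Q)\ge\rho/2$. Markov's inequality for $\prod_i\sqrt{Q(x_i)/R(x_i)}$ yields

$$\Pr\nolimits_R[I_T(\mu)\le B+1]\le e^{(B+1)/2}e^{-T\rho/2}\le e^{-9B}.$$

Equation 1 implies $B^{22D}\le e^{8B}$. Hence $\Pr_P[\tau>T]\le2K^2e^{-B}\le\delta$.

(2) At time $t=M(\omega)$, every $Q\in\mathcal Q_t$ has $\mathrm{Hel}(\hat P_t,Q)\le\omega$. The $n$ best hypotheses for $\hat P_t$ are thus a solution for all of $\mathcal Q_t$, and LSS stops.

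Suppose that $m$ examples suffice to estimate each utility within $\varepsilon/4$ with probability $\frac34$. If $|f(h,Q)-f(h,Q')|>\varepsilon/2$, the two laws of these examples are at total variation distance at least $\frac12$. This distance is at most $\sqrt{2m\,\mathrm{Hel}(Q,Q')}$, so $\omega=1/(9m)$ has the required property. ∎

**Proof of Corollary 6.** By Theorem 5, it suffices to find a set $G$ such that $r=\mathrm{Hel}(P,Q)\ge\rho$ whenever $G$ is not a solution for $Q$.

(1) Let $G$ be the unique solution for $P$. The competitor returns it within $T$ queries with probability at least $1-2\delta$ under $P$, and at most $\delta$ under $Q$. By the Cauchy-Schwarz inequality, $(1-r)^T\le\sqrt\delta+\sqrt{2\delta}\le\delta^{1/4}$. Hence $r\ge\min\{\frac12,\frac L{8T}\}$.

(2) Let $\mathcal E_{hh'}$ be the event that, within $T$ queries, the competitor returns a set containing $h$ but not $h'$. Those events with $P$-probability below $1/(2K^2)$ have total probability below $\frac12$. So there is a set $G$ of size $n$ with $\Pr_P[\mathcal E_{hh'}]\ge1/(2K^2)$ for all $h\in G$ and $h'\notin G$.

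Suppose such a pair has $f(h',Q)>f(h,Q)+\varepsilon$ and that $r\le(\varepsilon-\varepsilon')/(4\Lambda)$. Put $\tilde Q=\max\{Q,P/4\}$. Where $Q<P/4$, we have $P/4\le(\sqrt P-\sqrt Q)^2$, so $\tilde Q$ has mass at most $1+2r$. Its normalization $Q'$ satisfies $\mathrm{TV}(Q,Q')\le2r$. Thus $f(h',Q')>f(h,Q')+\varepsilon'$, and $\Pr_{Q'}[\mathcal E_{hh'}]\le\delta$. Moreover,

$$\sum_x\frac{P^2}{Q'}\le(1+2r)\Big(1+\sum_x\frac{(P-\tilde Q)^2}{\tilde Q}\Big)\le(1+2r)\Big(1+9\sum_x(\sqrt P-\sqrt Q)^2\Big)\le e^{20r}.$$

The Cauchy-Schwarz inequality gives $(2K^2)^{-2}\le\delta e^{20rT}$. Since $\delta\le(2K^2)^{-4}$, we conclude that $r\ge L/(40T)$. ∎
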